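# The cost limit of cooperation maintained by perfect social exclusion

Claude

*Autonomous unpublished manuscript*

**Summary:** Excluding freeriders from a shared benefit can pay the excluder. In the model of Sasaki and Uchida, however, the cost per exclusion must shrink like $1/n$ with the group size $n$, and their simulations suggested that also excluding passive cooperators ("second-order" exclusion) can be redundant. We determine how far the cost can be raised in the same public good game. We assume exclusion that never fails, defectors who do not exclude, and replicator dynamics with rare mutation, mainly to defectors. Let $rc$ be the benefit produced by one contribution. With second-order exclusion, cooperation can be locally stable against all strategies of a two-round exclusion game at costs as high as $rc(1-O(1/n))$. We also find the exact limits over all finite exclusion protocols that are triggered by defection and admit passive cooperators. The limit is $rc/n$ if only defectors can be excluded, $rc$ if only those who exclude a defector may exclude contributors, and $rc(n-1)/\lceil n/2\rceil$ with neither restriction. These results concern the maintenance of cooperation, not its emergence.

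## 1. Introduction

A sanction against freeriding is a service to the whole group, and so invites freeriding in turn. An old remedy is to sanction those who fail to sanction [1,2]. When sanctions are purely costly, this moves the problem up one level, and the norm can still collapse [3]. Existing solutions draw on further ingredients, such as repeated play [4], conformism [5] or reputation [6].

Sasaki and Uchida [7] showed that social exclusion needs none of these. Removing a defector enlarges the excluder's own share, so a trickle of mutant defectors can keep excluders ahead of passive cooperators. But the recovered share is divided among the whole group, and the mechanism therefore requires an exclusion cost of order $1/n$. They also introduced a second-order excluder, who removes passive cooperators as well, and asked whether it is more powerful. Their preliminary simulations suggested that it can be redundant.

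Later studies have treated finite populations [8,9] and repeated games [10], and have found that spatial structure lets exclusion work at high costs [11]. The closest is that of Liu, Chen and Szolnoki [9], who compare sanctioning schemes with second-order exclusion switched on or off. Here we let selection decide whether it is used. Second-order excluders must then compete with "third-order freeriders", who exclude defectors only.

We show that second-order exclusion raises the tolerable cost by a factor of order $n$. We then bound what any higher order can add. If the right to exclude contributors is reserved for those who have acted against a defector, the remaining gain is at most a factor $1+O(1/n)$.

## 2. Game-theoretical model and analysis

Groups of $n\ge4$ players are drawn from an infinite, well-mixed population. A contributor pays $c>0$ and adds $R=rc$ to a pool, where $1<r<n$. A defector (D) pays nothing. The pool is divided equally among those who have not been excluded. An attempt to exclude one player costs $\gamma>0$ and always succeeds, and contributions are not refunded. As in [7], defectors make no attempts, and no attempts occur in a group without defectors. We write

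$$m=n-1,\qquad \sigma=c\Big(1-\frac rn\Big),\qquad \rho=\frac{n(r-1)}{r(n-1)}\in(0,1).$$

There are finitely many contributing strategies. They always include the cooperator (C), who never excludes. Let $y$ be the frequency of defectors and $w_i$ the share of strategy $i$ among contributors. Let $P_i$ and $P_D$ be the expected payoffs, and $Q=\sum_i w_iP_i$. Contributors mutate to defectors at rate $\mu>0$, and from strategy $i$ to strategy $j$ at rate $M_{ij}\ge0$. The replicator system with mutation is

$$\dot w_i=w_i(P_i-Q)+\sum_j(w_jM_{ji}-w_iM_{ij}),\qquad \dot y=(1-y)\,[\mu-y(Q-P_D)].\tag{2.1}$$

We say that the system **sustains cooperation** if there are constants $\varepsilon,L>0$ and a nonempty open set of initial states from which

$$\limsup_{t\to\infty}y(t)\le L\mu\quad\text{whenever }\mu<\varepsilon\text{ and all }M_{ij}\le\varepsilon\mu.$$

The rates $M_{ij}$ are included so that a state does not qualify merely because third-order freeriders are neutral in it.

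When defectors are rare, selection among contributors comes from groups with one defector. Let $\pi_i(w)$ be the expected payoff in such a group, omitting the common term $-c$, and let $\bar\pi=\sum_iw_i\pi_i$. Then $P_i-Q=my(\pi_i-\bar\pi)+O(y^2)$. In the time $d\tau=my\,dt$, the leading terms give

$$\frac{dw_i}{d\tau}=w_i(\pi_i-\bar\pi).\tag{2.2}$$

**Lemma.** *Suppose that a nonempty compact set $\mathcal A$ is asymptotically stable under (2.2), and that $P_D<(r-1)c$ at $y=0$ for all $w\in\mathcal A$. Then the system sustains cooperation, and $w$ can be kept in any given neighbourhood of $\mathcal A$.*

All proofs are in the electronic supplementary material (ESM) below.

**(a)** *First-order exclusion*

The excluder (E) targets every defector in its group. If a share $p$ of contributors do so, a rare defector earns $(Rm/n)(1-p)^m$. It is worse off than the contributors exactly when

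$$(1-p)^m<\rho.\tag{2.3}$$

With only C and E, we have $\pi_E-\pi_C=(R/n)(1-p)^{m-1}-\gamma$. Its zero is the point $K_1$ of [7], which satisfies (2.3) exactly when

$$\gamma<\gamma_1:=\frac Rn\,\rho^{(n-2)/(n-1)}.$$

For large $n$, $\gamma_1\sim(r-1)c/n$. This is the benchmark that we improve.

**(b)** *Second-order exclusion*

In the **two-round game**, each contributor first either *acts*, by targeting all defectors, or *stands by*. Each actor then sees the number $j$ of actors and chooses how many bystanders to target. Its targets are drawn uniformly, independently of those of the other actors. Choices may depend on the number of defectors. We call targeting all bystanders a *purge*.

The excluder E acts and never targets bystanders. The second-order excluder (S) of [7] acts and always purges. We add the opportunist (O), who acts, purges if it was the only actor, and otherwise targets no bystander.

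Consider a group with $k$ contributors and $j$ actors. Suppose that each other actor purges with probability $\theta$ and otherwise targets no bystander. A purge raises a share of $R$ to $Rk/j$, so the gain from purging is

$$(k-j)\,g_j(\theta),\qquad g_j(\theta)=\frac Rj(1-\theta)^{j-1}-\gamma,\tag{2.4}$$

where $g_1=R-\gamma$. The sign of this gain does not depend on the group size.

We begin with the four strategies of [7]. Against a mixture of C and E,

$$\pi_S-\pi_E\ge(1-p)\,[R-(n-2)\gamma]$$

by (S1) of ESM. Since $\gamma<R/n$ at $K_1$, second-order excluders can always invade that point under (2.2). In large groups, very few of them are needed to change the outcome.

**Result 1 (four strategies).** *Fix $r$, $c$ and $\gamma<c/\ln\frac r{r-1}$, and let $\lambda>0$ solve $(1-e^{-\lambda})/\lambda=\gamma/R$. For all sufficiently large $n$, the system of C, D, E and S sustains cooperation near a mixture with*

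$$w_E\sim\frac\lambda n,\qquad w_S\sim\frac{\lambda\gamma}{(R-\gamma)\,n^2}.$$

Stability against a short list of strategies could be an artefact of the list. We therefore admit all pure strategies of the two-round game. We also allow a norm that permits the second round only when $j\le j_{\max}$, where $1\le j_{\max}\le n-2$. The value $j_{\max}=n-2$ imposes no restriction.

**Result 2 (all strategies).** *Let*

$$\gamma\le\gamma_2:=R\,\frac{(n-2)\rho}{1+(n-2)\rho}.\tag{2.5}$$

*If $j_{\max}=n-2$, assume also that $\gamma\ge R/(n-2)$. Then the two-round game with all its pure strategies sustains cooperation, near an asymptotically stable set of (2.2).*

*On this set, for fixed $r$, $c$ and $\gamma<R$ and as $n\to\infty$, a lone defector escapes exclusion with probability $O(1/n)$, and some contributor in its group is excluded with probability $O((\ln n)/n)$.*

Because $1+(n-2)\rho>(n-1)\rho$, we have

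$$\gamma_2>rc\Big(1-\frac{r}{(r-1)n}\Big).$$

For $\gamma\ge R/2$, the stable population responds to a lone defector like a mixture of cooperators and opportunists.

In Results 1 and 2, the admissible mutation rate may depend on $n$. The next result removes this dependence for a four-strategy system, and so covers groups so large that almost all of them contain defectors. Let $x$ be the frequency of C in the whole population and $p$ the share of actors among contributors.

**Result 3 (uniformity in the group size).** *Fix $r$, $c$, $\gamma<R$ and $\eta>0$. Consider C, D, E and O, with all $M_{ij}=0$. There are positive constants $\Lambda,\delta,\mu_0,n_0$ such that the following holds for all $n\ge n_0$ and $\mu<\mu_0$. Suppose that initially*

$$\Lambda/n\le p\le1/2,\qquad w_O\ge w_E,\qquad 0<y\le\delta x.\tag{2.6}$$

*Then (2.6) holds forever, $\limsup y\le 8\mu/((r-1)c)$, and the lower limit of the time-averaged population payoff is at least $(r-1)c-\eta$.*

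**(c)** *Exclusion of any order*

A **protocol** is any finite game played after the contributions, under the assumptions at the start of this section and with seats assigned at random. It may have any number of rounds, lotteries and signals about past moves. The players' only moves are optional attempts to exclude, and they learn about one another only through contributions and attempts. We distinguish three classes and assign a value to each:

1. *First-order protocols*, in which only defectors can be targeted: $\Gamma_1=R/n$.
2. *Clean-hands protocols*, in which a player may target a contributor only if it has itself targeted a defector: $\Gamma_2=R$.
3. *All protocols*: $\Gamma_3=R(n-1)/\lceil n/2\rceil$.

The second class contains the two-round game. It also contains every finite hierarchy in which each order of excluder adds new targets to those of the order below.

**Result 4 (exact limits).** *For each class $i=1,2,3$ and each $\gamma<\Gamma_i$, some protocol in the class, with C, D and one further strategy, sustains cooperation. For $\gamma>\Gamma_i$, no protocol in the class does so with any strategy set containing C.*

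*More precisely, let $\gamma>\Gamma_i$ and all $M_{ij}=0$, and take any $\mu>0$ and any initial state containing C. In classes 2 and 3, $y(t)\to1$. In class 1, $\limsup y$ is at least a positive constant independent of $\mu$.*

For $r=3$ and $c=1$, the rounded thresholds are as follows.

| $n$ | $\gamma_1$, from [7] | $\Gamma_1$ | $\gamma_2$, from Result 2 | $\Gamma_2$ | $\Gamma_3$ |
|---|---|---|---|---|---|
| 5 | 0.52 | 0.60 | 2.14 | 3 | 4 |
| 10 | 0.23 | 0.30 | 2.57 | 3 | 5.4 |
| 100 | 0.020 | 0.030 | 2.96 | 3 | 5.94 |

## 3. Discussion

Why does the second order help so much? The share taken from a lone defector is spread over $n-1$ players, whereas the shares taken from bystanders go to the few who acted. The reward for acting is thus largest when almost everyone shirks. The purge pays for itself, so it needs no third order to enforce it. This also explains the limit $rc$: a purge recovers at most $rc$ for each contributor removed.

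Second-order exclusion can be essential and yet hard to observe. In Result 1, second-order excluders have a frequency of order $1/n^2$, but by Result 4 cooperation cannot be sustained without them. In Result 2, almost every lone defector is excluded and almost none provokes a purge. The simulations in [7] used low costs, at which first-order exclusion already suffices, and a finite population with a different update rule. We make no claim about that process.

The threshold for emergence in [7] cannot be improved in this way. A lone contributor who excludes $t$ defectors earns at most $R/(n-t)-c-\gamma t$. This is convex in $t$, so it is at most $\max\{-\sigma,\ (r-1)c-\gamma(n-1)\}$. For $\gamma>(r-1)c/(n-1)$, a defector population therefore resists invasion under every protocol.

Our positive results rely on a divisible benefit, on payoffs that are linear in the share, and on a norm that fixes who may exclude whom. They also rely on perfect exclusion. If each target can be tried only once and attempts fail with a fixed probability, a lone purge leaves a fixed fraction of the bystanders in place, and its large reward disappears. We have not determined the limits for that case.

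---

## Electronic supplementary material (ESM)

### Materials and methods

We first justify the reduction to groups with one defector, and then prove Results 1–4 in order.

**Rare defectors (Lemma):** Let $\mathcal A_\alpha$ be the closed $\alpha$-neighbourhood of $\mathcal A$. Since $Q=(r-1)c$ at $y=0$, there are $\alpha,\kappa,y_1>0$ such that $Q-P_D\ge\kappa$ for $w\in\mathcal A_{2\alpha}$ and $y\le y_1$. Here $\alpha$ may be as small as we like. By asymptotic stability and compactness, there are $\delta<\alpha$ and $T>0$ such that solutions of (2.2) starting in $\mathcal A_\delta$ stay in $\mathcal A_\alpha$ and lie in $\mathcal A_{\delta/2}$ at time $T$.

Let $B$ bound $|Q-P_D|$. While $\mu/B\le y\le y_0$, the solution $w$ of (2.1) satisfies (2.2) with an error $O(y_0+\varepsilon)$. By Gronwall's inequality, we can choose $y_0<y_1$ and $\varepsilon$ so that this error displaces $w$ by less than $\delta/2$ during a $\tau$-interval of length $T$. We also take $\varepsilon\le\min\{\kappa y_0,By_0/2\}$.

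Start with $w$ in the interior of $\mathcal A_\delta$ and $y_0/2<y<y_0$. By (2.1), $y$ cannot fall below $\mu/B$, and it cannot cross $y_0$ while $w\in\mathcal A_{2\alpha}$. By induction over intervals of length $T$, $w$ stays in $\mathcal A_{2\alpha}$ and ends each interval in $\mathcal A_\delta$. Hence $\dot y\le(1-y)(\mu-\kappa y)$ forever, and $\limsup y\le\mu/\kappa$. ∎

**Four strategies (Result 1):** Put $p=w_E+w_S$, $q=w_S/p$, $u=1-p$ and $v=1-pq$. Define $\phi(s)=\sum_{i=0}^{m-1}u^{m-1-i}s^i$. If $Z$ counts the actors among $m-1$ other contributors, the binomial theorem gives

$$\mathbb E\Big[\frac m{Z+1}\Big]=\phi(1),\qquad \mathbb E\Big[\frac m{Z+1}\,\mathbf 1_{\text{none of them is S}}\Big]=\phi(v).$$

Therefore

$$\begin{aligned}
\pi_C&=Rv^{m-1}-(R/n)u^{m-1},\\
\pi_E&=Rv^{m-1}+R[\phi(1)-\phi(v)]-\gamma,\\
\pi_S&=R\phi(1)-\gamma-\gamma(m-1)u.
\end{aligned}\tag{S1}$$

Let $F=\pi_E-\pi_C$, $G=\pi_S-\pi_E$ and $H=F+qG$. In the variables $a=np$ and $b=nq$, system (2.2) becomes

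$$a'=a(1-a/n)H,\qquad b'=b(1-b/n)G.\tag{S2}$$

For bounded complex $(a,b)$, uniformly in $0\le i<m$,

$$u^{m-1-i}=e^{-a(1-i/n)}+O(1/n),\qquad n(1-v^i)=ab\,i/n+O(1/n).$$

Write $\chi(a)=\int_0^1e^{-as}ds=(1-e^{-a})/a$. Riemann sums, with $a\int_0^1se^{-a(1-s)}ds=1-\chi(a)$, give

$$G/n\to R\chi(a)-\gamma,\qquad F\to Rb[1-\chi(a)]-\gamma,\qquad H\to b(R-\gamma)-\gamma.$$

These are locally uniform limits of polynomials in complex variables, so the derivatives converge too.

The limit of $(H,G/n)$ vanishes at $(\lambda,\gamma/(R-\gamma))$. This zero is nondegenerate because $\chi'(\lambda)<0$. Thus, for large $n$, (S2) has real equilibria converging to it.

The sum $F+G$ depends on $b$ only through $-Rv^{m-1}$, whose $b$-derivative is $O(1/n)$. At the equilibria, therefore, $\partial_bG\to-R[1-\chi(\lambda)]=-(R-\gamma)$, while $\partial_aH\to0$. The Jacobian of (S2) satisfies

$$\text{trace}\to-\gamma<0,\qquad \det/n\to-\lambda\gamma R\chi'(\lambda)>0.$$

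The equilibrium is thus asymptotically stable for large $n$.

Finally, $u^m\to e^{-\lambda}$ and $\rho\to(r-1)/r$. The assumption on $\gamma$ says that $\chi(\lambda)<\chi(\ln\frac r{r-1})$, that is, $e^{-\lambda}<(r-1)/r$. So (2.3) holds for large $n$, and the Lemma applies. ∎

**All strategies (Result 2):** By the Lemma, we need only consider groups with one defector. The second round is a volunteer's dilemma [12]. We treat the first round by the sign-change method of [13], and stability by the entropy argument for evolutionarily stable sets [14].

*Step 1: the second round.* Define

$$\theta_1=1,\qquad\theta_j=1-\min\{1,j\gamma/R\}^{1/(j-1)}\quad(2\le j\le j_{\max}),$$

and $\theta_j=0$ for $j>j_{\max}$. By (2.4) and $\gamma<R$,

$$(\theta_j-\theta)\,g_j(\theta)>0\quad\text{for }\theta\in[0,1]\setminus\{\theta_j\},\ j\le j_{\max}.\tag{S3}$$

Fix $j\le j_{\max}$. Let $U_j(t,\nu)$ be an actor's expected share minus its second-round cost, when it targets $t$ bystanders and the other actors draw their numbers from a distribution $\nu$. Let $\nu_j^*$ put mass $\theta_j$ on $m-j$ and the rest on $0$. We claim that

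$$\Phi_j(\nu):=\sum_t[\nu_j^*(t)-\nu(t)]\,U_j(t,\nu)>0\quad\text{for all }\nu\ne\nu_j^*\text{ near }\nu_j^*.\tag{S4}$$

Up to a constant, $U_j(t,\nu_j^*)=(1-\theta_j)^{j-1}Rm/(m-t)-\gamma t$, where the factor $(1-\theta_j)^{j-1}$ is positive (it is $1$ for $j=1$). This function is strictly convex in $t$. Hence every intermediate $t$ is strictly suboptimal, while $\nu_j^*$ is supported on maximisers by (2.4).

Write $\nu=(1-s)\nu'+s\nu''$, with $\nu'$ supported on the endpoints and $\nu''$ on the intermediate values, if there are any. By (S3), $\Phi_j(\nu')\ge0$, with equality only at $\nu_j^*$. At $s=0$ and $\nu'=\nu_j^*$,

$$\partial_s\Phi_j=\sum_t[\nu_j^*(t)-\nu''(t)]\,U_j(t,\nu_j^*)>0,$$

uniformly in $\nu''$. By continuity, the derivative stays positive for small $s$ and for $\nu'$ near $\nu_j^*$. This proves (S4).

*Step 2: the first round.* Let $p$ be the share of strategies that act against a lone defector, and $q$ the distribution of strategies among them. Let $\nu=(\nu_j)$ be the second-round distributions induced by $q$. All other strategies earn the same $\pi_i$. Thus $p'=p(1-p)\Delta(p,\nu)$, where $\Delta$ is the mean advantage of actors over bystanders.

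Under $\nu^*=(\nu_j^*)$, each of $j$ actors earns $R+a_j-\gamma$ on average, where

$$a_j=(m-j)\max\{R/j-\gamma,0\}\quad(j\le j_{\max}),\qquad a_j=0\quad(j>j_{\max}).$$

A bystander facing $i$ actors earns $R-R/n$ if $i=0$, and $R(1-\theta_i)^i$ otherwise. With $B_i(p)=\binom{m-1}{i}p^i(1-p)^{m-1-i}$, we obtain

$$\Delta(p,\nu^*)=\sum_{i=0}^{m-1}B_i(p)\,d_i,$$

$$d_0=a_1+R/n-\gamma,\qquad d_i=a_{i+1}+R[1-(1-\theta_i)^i]-\gamma\quad(i\ge1).\tag{S5}$$

These coefficients have three properties.

- $d_0>0$, because $\gamma\le\gamma_2<R(m-1)/m$.
- $d_1\ge d_2\ge\dots\ge d_{m-1}$. Indeed, $a_j$ is nonincreasing. The quantity $(1-\theta_i)^i$ is nondecreasing, since it equals $0$ for $i=1$, then $\min\{1,i\gamma/R\}^{i/(i-1)}$ up to $j_{\max}$, and then $1$.
- $d_{m-1}=-\gamma$, because $a_m=0$ and the hypotheses give $\theta_{n-2}=0$.

The sequence therefore changes sign exactly once. By Descartes' rule of signs in the variable $p/(1-p)$, $\Delta(\cdot,\nu^*)$ has exactly one zero $p^*\in(0,1)$. It is positive below $p^*$ and negative above it.

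Let $p_0$ solve $(1-p_0)^m=\rho$. Since $B_0(p_0)>\rho$, equations (S5) and (2.5) give

$$\Delta(p_0,\nu^*)\ge B_0(p_0)a_1-\gamma>\rho(n-2)(R-\gamma)-\gamma\ge0.$$

Hence $p^*>p_0$, which is (2.3).

*Step 3: stability.* The set $\mathcal A=\{w:p=p^*,\ \nu=\nu^*\}$ is compact. It is nonempty because the choices at different $j$ can be combined freely. Take a point of $\mathcal A$ with actor distribution $q^*$, and let $I=\sum_iq_i^*\ln(q_i^*/q_i)$. An actor's payoff is additive over $j$, so (2.2) gives

$$I'=-\sum_i(q_i^*-q_i)\pi_i=-\sum_{j\le j_{\max}}B_{j-1}(p)\,\Phi_j(\nu_j).\tag{S6}$$

Given a small $\alpha>0$, choose an arbitrarily small closed neighbourhood $\mathcal V$ of $\nu^*$ on which (S4) holds and

$$\Delta(p^*-\alpha,\nu)>0>\Delta(p^*+\alpha,\nu).$$

If we start close enough to the chosen point, $I$ is small. By (S6), it cannot increase while $\nu\in\mathcal V$. Pinsker's inequality, $\|q-q^*\|_1^2\le2I$, then keeps $\nu$ in $\mathcal V$ forever. Consequently $|p-p^*|\le\alpha$ forever.

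The weights $B_{j-1}(p)$ are now bounded below, so each $\Phi_j(\nu_j)$ is integrable over time. It is also Lipschitz in time, and hence tends to zero. Thus $\nu\to\nu^*$, and the sign of $\Delta(\cdot,\nu^*)$ gives $p\to p^*$. This holds near every point of $\mathcal A$, so $\mathcal A$ is asymptotically stable. The Lemma now shows that cooperation is sustained.

*Step 4: large groups.* Fix $r$, $c$ and $\gamma<R$. From $\Delta(p^*,\nu^*)=0$ and (S5), we get $\sum_jB_{j-1}(p^*)a_j\le\gamma$. Every $j$ with $\theta_j>0$ satisfies $j<R/\gamma$ and has $a_j$ of order $n$. Hence $B_{j-1}(p^*)=O(1/n)$ for these $j$. The case $j=1$ gives the escape probability $(1-p^*)^m=O(1/n)$.

Also, $d_i=-\gamma$ for $i\ge R/\gamma$, and $d_i+\gamma\le Rn$ for all $i$. So

$$\Delta(p,\nu^*)\le Rn\sum_{i<R/\gamma}B_i(p)-\gamma.$$

For large $n$, this is negative at $p=2(\ln n)/n$, and so $p^*<2(\ln n)/n$. Exactly $j$ players act with probability $(mp^*/j)B_{j-1}(p^*)$. Summing over the boundedly many $j$ with $\theta_j>0$ gives $O((\ln n)/n)$. ∎

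**Uniformity in the group size (Result 3):** Let $q=w_O/p$. Let $X$, $Y$ and $Z$ count the cooperators, defectors and actors among the coplayers. Since $\gamma<R$, we have $P_O\ge P_E$, so $q\ge1/2$ persists. We shall take $\delta\le1/2$. In the region (2.6), then, $y\le1/2$, $x\ge1/4$, and actors have population frequency at least $\Lambda/(2n)$. It follows that

$$\Pr(Z\le1)\le\alpha:=(1+\Lambda/2)e^{-\Lambda/4}.$$

A cooperator receives $R$ whenever $Z\ge2$, and a defector receives nothing whenever $Z\ge1$. Put $\kappa=(r-1)c/2$, and choose $\Lambda$ so that $2R\alpha\le\min\{\kappa,\eta\}$. Then

$$P_C-P_D\ge\kappa,\qquad P_C\ge(r-1)c-\eta/2.\tag{S7}$$

Next, $\dot p=p(1-p)\Pr(Y\ge1)\,W$, where

$$W=\mathbb E\Big[-\gamma Y+\mathbf 1_{Z=0}\big(qX(R-\gamma)+RY/n\big)+\mathbf 1_{Z=1}\,qR\ \Big|\ Y\ge1\Big].$$

Conditioning on the position of the first defector gives two facts. First, $\bar Y:=\mathbb E[Y\mid Y\ge1]\le1+n\delta$. Second, given $Y\ge1$, $Z$ stochastically dominates a binomial variable with parameters $n-2$ and $p(1-y)$.

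At $p=\Lambda/n$ with $n\ge2\Lambda$, we have $\Pr(Z=0\mid Y)\ge e^{-2\Lambda}$. Set $b=(R-\gamma)e^{-2\Lambda}/2$ and $\delta=b/(2(b+\gamma))$. Then

$$W\ge b(n-1-\bar Y)-\gamma\bar Y\ge bn/2-2b-\gamma,$$

which is positive for large $n$.

At $p=1/2$, we have $W\le-\gamma+Rn\Pr(Z\le1\mid Y\ge1)$. Since $p(1-y)\ge1/4$, this probability is exponentially small in $n$. So $W<0$ for large $n$.

Finally, by (2.1) and (S7),

$$\frac d{dt}\frac yx=\frac yx(P_D-P_C)+\frac\mu x\le-\kappa\frac yx+4\mu.$$

With $\mu_0=\min\{\kappa\delta/4,\eta/2\}$, the region (2.6) is therefore forward invariant, and $\limsup y\le4\mu/\kappa$.

The mean population payoff $\bar P$ satisfies $d\ln x/dt=P_C-\bar P-\mu$. Since $\ln x$ is bounded, (S7) gives the bound on the time average of $\bar P$. ∎

**Exact limits (Result 4):**

*Step 1: comparison with a passive player.* Draw a random group. For each contributor in turn, replay the protocol with that player replaced by C, keeping all lottery outcomes fixed. Let $\Sigma$ be the sum, over contributors, of the original payoff minus the replayed payoff. Then

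$$\mathbb E\,\Sigma=n(1-y)(Q-P_C).\tag{S8}$$

For a player who made no attempt, the replay is identical. Any other player receives a nonnegative share in the replay and pays no exclusion cost.

In the original play, let there be $k$ contributors, $N$ attempts and $J$ unexcluded players, of whom $A$ made an attempt. Then

$$\Sigma\le RkA/J-\gamma N,$$

where the first term is read as zero if $A=0$.

Suppose that $A\ge1$. In any protocol, $k\le m$, $A\le\min\{J,N\}$ and $n-J\le N$. Hence

$$\frac AJ\le\frac N{\max\{J,n-J\}}\le\frac N{\lceil n/2\rceil}.$$

In a clean-hands protocol, let $k'$ be the number of unexcluded contributors, so that $A\le k'\le J$. There were at least $A$ attempts on defectors and at least $k-k'$ on contributors. Hence

$$\frac{kA}J\le A+\frac A{k'}(k-k')\le N.$$

Thus $\Sigma\le(\Gamma_i-\gamma)N$ in classes $i=2,3$, and this also holds when $A=0$.

*Step 2: collapse in classes 2 and 3.* Let $\gamma>\Gamma_i$, and let $a(t)=\mathbb EN/(n(1-y))$ be the mean number of attempts per contributor. By (S8),

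$$\frac d{dt}\ln w_C=P_C-Q\ge(\gamma-\Gamma_i)\,a(t).$$

Since $w_C\le1$, it follows that $\int_0^\infty a\,dt<\infty$. Since $\mu>0$, equation (2.1) gives $y\ge y_*>0$ for $t\ge1$.

Without exclusion, $P_D-Q=\sigma$. Payoffs differ from those without exclusion only when $N\ge1$, and then by a bounded amount. This event has probability at most $na/y$ for a focal defector, and at most $na$ for a focal contributor. Hence, for a constant $B$ and $t\ge1$,

$$\frac d{dt}\ln\frac y{1-y}\ge P_D-Q\ge\sigma-\frac{B\,a(t)}{y_*}.$$

Integrating gives $y\to1$.

*Step 3: class 1.* Let $\kappa=\gamma-R/n>0$, and let $\psi(w)$ be the probability that a lone defector is targeted. In a group with one defector, a player who makes an attempt receives a share $R$, and would receive at least $R-R/n$ in the replay. So $\Sigma\le-\kappa$ if the defector is targeted, and $\Sigma=0$ otherwise. Moreover, $P_D-Q\ge\sigma-R\psi$ at $y=0$. For $y\le1/2$, there is thus a constant $B>0$, independent of $\mu$, with

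$$\frac d{dt}\ln w_C\ge y(\kappa\psi-By),\qquad\dot y\ge y(\sigma-R\psi-By).$$

Combining these gives

$$\frac d{dt}(R\ln w_C+\kappa y)\ge y\,[\kappa\sigma-(R+\kappa)By].$$

Put $y_0=\min\{1/2,\ \kappa\sigma/(2(R+\kappa)B)\}$. If $y\le y_0$ for all large $t$, the right side is eventually at least $y_*\kappa\sigma/2>0$. This is impossible, because $R\ln w_C+\kappa y$ is bounded above. Hence $\limsup y\ge y_0$.

Every nonempty open set contains states with C present. Steps 2 and 3 therefore show that cooperation is not sustained above the stated limits.

*Step 4: attainment.* For each class and each $\gamma<\Gamma_i$, we give a strategy T such that, in an all-T population, a lone defector is always excluded and $\pi_T>\pi_C$. The all-T state is then asymptotically stable under (2.2) with the strategies C and T, and the Lemma applies. Only groups with one defector need to be specified.

1. A lottery selects one contributor, who alone may target the defector, and T does so. Then $\pi_T-\pi_C=(R/n-\gamma)/m>0$.
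2. Take T = S. Then $\pi_T=R-\gamma>0=\pi_C$.
3. A lottery selects $h=\lceil n/2\rceil\ge2$ contributors and assigns one target to each, covering all the other $n-h$ players. When selected, T targets the assigned player and, in a second round, any selected player who failed to do the same. A lone C is excluded whether or not it is selected. Thus $\pi_T=(h/m)(Rm/h-\gamma)>0=\pi_C$. ∎
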